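# Is auditing a model easier than fixing it? From tests of strong calibration to subgroups and revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of strong calibration asks only whether a risk prediction model is unreliable for some individuals. Such tests are attractive because they appear to need far less data than finding those individuals or revising the model. We determine when this saving is real for tests that are valid conditional on the covariates. Our starting point is a new inequality for bagging, which shows that averaging a tolerant test over subsamples can make its Type I error exponentially small in the *total* number of observations. This turns any such test into a learner, with no assumptions on the covariates or the true risk. First, if an audit of $n$ patients certifies some excess log loss, then $N$ patients suffice to recover that excess, up to an error of order $(n/N)\log(1+N/n)$. The rate is optimal up to the logarithm. Second, if an audit certifies that more than a fraction $\epsilon$ of patients have poorly calibrated predictions, then $O((n/\epsilon)\log(2/\epsilon))$ patients suffice to exhibit a subgroup that certifies a comparable fraction at any fixed smaller tolerance. Thus, for fixed $\epsilon>0$, testing saves at most a constant factor. The exponent of $\epsilon$ cannot be improved, and at $\epsilon=0$ sample-splitting tests can need $n^{2-o(1)}$ observations.

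## 1 Introduction

A risk prediction model is strongly calibrated if its predictions are close to the true event rate in every subgroup. An analyst who doubts this can try to show that a poorly calibrated subgroup exists, to identify one, or to revise the model. Feng, Gossmann, Pirracchio, Petrick, Pennello and Sahiner [8] advocate the first task when data are limited, on the grounds that it is much more feasible than the other two. Their procedure nevertheless works through identification: it learns candidate subgroups on one part of the data and scores them on the rest. This leaves two linked questions. How much easier is testing? And could a test that never looks for a subgroup do much better than theirs?

To formalize these questions, let $\hat p:\mathcal X\to(0,1)$ be the model,$$p_0(x)=\Pr(Y=1\mid X=x),\qquad A_\delta=\{x:|p_0(x)-\hat p(x)|>\delta\}.$$

The null hypothesis of [8] is that $A_\delta$ has prevalence at most $\epsilon$.

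For a function $F$ of $n$ observations, $x\in\mathcal X^n$ and $c\in[0,1]^n$, write $F(x,c)$ for the expectation of $F(x,Y)$ when the $Y_i$ are independent Bernoulli$(c_i)$. It is affine in each $c_i$. A test with rejection probability $\phi$ has **fixed-design level $\alpha$ at $(\delta,\epsilon)$** if

$$\phi(x,c)\le\alpha\quad\text{whenever}\quad \#\{i:|c_i-\hat p(x_i)|>\delta\}\le\epsilon n. \tag{1}$$

A rejection is then a statement about the audited patients, however they were recruited. For continuous covariates, it is enough to require (1) at distinct $x_1,\dots,x_n$.

The coupling argument in [8] gives their sample-splitting test this guarantee at $\epsilon=0$. Any test with the guarantee at $\epsilon=0$ extends to $\epsilon>0$ by rejecting only if it rejects after every deletion of $\lfloor\epsilon n\rfloor$ patients, as in partial conjunction testing [2]. Condition (1) places no restriction on the form of the test.

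The most relevant works point in different directions. Kong and Valiant [15] estimate the explainable variance of an isotropic linear model in dimension $d$ from $O(\sqrt d)$ observations, long before any useful predictor can be learned. Gerber, Han and Polyanskiy [10] show that tests built from learned subgroups are minimax optimal, or nearly so, for several specific classes without a tolerance. Kothari and Livni [16] convert an arbitrary test against random labels into a learner, but the sample size grows from $n$ to order $n^3$. We know of no earlier conversion that is linear in $n$ for an arbitrary tolerant test with constant error probabilities.

Our approach rests on the following insight: for a bagged statistic, one outcome from each of $m$ different patients is no easier to overfit than $m$ replicate outcomes from a single patient. Replicates only perturb that patient's event rate, and a tolerant test must withstand such perturbations. Our contributions are as follows.

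1. We make this comparison precise as an inequality between moment generating functions (Theorem 1).
2. We convert any fixed-design audit into a model revision that achieves the improvement the audit certifies (Theorem 2).
3. We convert any test satisfying (1) into a sample-splitting procedure that names a subgroup, at an overhead of about $1/\epsilon$ (Theorem 3).
4. We show that both rates are nearly optimal, and that the overhead can be almost a factor of $n$ if either $\epsilon>0$ or fixed-design validity is dropped (Theorems 4 and 5).

### 1.1 Related works

**Learned goodness-of-fit tests.** Procedures that train a detector and evaluate it on held-out data include [4, 8, 13, 20]. Their power depends on the quality of the chosen learner. We ask whether some learner is competitive with every valid test, at every alternative.

**Tolerant testing.** For discrete distributions and Gaussian sequence models, a large enough tolerance makes testing almost as hard as estimation [3, 14, 17]. In linear models, the advantage of estimating explained variance can disappear when the design covariance is unknown [18]. These results concern particular models. Ours give a model-free counterpart for binary outcomes.

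**Multicalibration and outcome indistinguishability.** Repeatedly updating a predictor until an auditor fails, with a loss as the potential, is the method of [6, 11], and we use it in Section 2.3. Multi-sample auditors are handled in [6, 7, 16] by a hybrid argument, which retains an advantage of order $1/n$ per observation. Our gain per observation does not decay with $n$.

## 2 Method

Observations are independent and identically distributed (IID) from an arbitrary unknown distribution, and all functions are measurable. Proofs are in Appendix B.

It is convenient to treat tests and lower estimates together. Given a discrepancy $D(x,c)$, call a bounded statistic $L$ of $n$ observations an **audit for $D$** if

$$L(x,c)\le\frac1n\sum_{i=1}^nD(x_i,c_i)\qquad\text{for all }x\in\mathcal X^n,\ c\in[0,1]^n. \tag{2}$$

Its expectation $\mathbb EL$ under the true distribution is the amount of miscalibration it certifies.

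If $\phi$ satisfies (1) with $\epsilon<1$, then

$$L=\epsilon_n\,\frac{\phi-\alpha}{1-\alpha},\qquad \epsilon_n=\frac{\lfloor\epsilon n\rfloor+1}{n}, \tag{3}$$

is an audit for $D_\delta(x,c)=\mathbb 1\{|c-\hat p(x)|>\delta\}$. Indeed, $L(x,c)\le0$ under the null, and otherwise the right side of (2) is at least $\epsilon_n$. The same construction applies to any nonnegative discrepancy. It also applies to a lower confidence bound, by letting $\phi$ indicate that the bound exceeds a threshold.

### 2.1 Bagging

Arrange $mn$ observations $(x_{ia},y_{ia})$ in $n$ rows and $m$ columns. Let $J$ be uniform on $\{1,\dots,m\}^n$, and let $(x_J,y_J)$ be the sample that takes entry $J_i$ from row $i$. The bagged version of a statistic $F$ is

$$\bar F(x,y)=\mathbb E_J\,F(x_J,y_J).$$

**Theorem 1.** *Fix the covariates and let $Y_{ia}\sim\mathrm{Bernoulli}(q_{ia})$ be independent. Given $J$, let $C_1,\dots,C_n$ be independent with $mC_i\sim\mathrm{Binomial}(m,q_{iJ_i})$. Then every real-valued $F$ satisfies*

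$$\log\mathbb E_Y\,e^{\bar F(x,Y)}\ \le\ \mathbb E_J\log\mathbb E_C\,e^{F(x_J,C)}. \tag{4}$$

The right side involves $F$ only through its expectations under independent outcomes, which is exactly what (2) controls.

To see the gain, let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and suppose $\phi$ has level $\alpha$ whenever the average of $\mathrm{kl}(c_i\|\hat p(x_i))$ is at most $g$. When $p_0=\hat p$, Hoeffding's blocking argument [12] bounds $\Pr(\bar\phi\ge\alpha+t)$ by $e^{-2mt^2}$. In contrast, (4), Markov's inequality and the binomial bound (10) give

$$\Pr(\bar\phi\ge\alpha+t)\le\exp\{-n\,(mgt-\log(m+1))\}.$$

The exponent now carries a factor of $n$. This is what makes a linear sample size possible.

### 2.2 Model revision

For a model $q:\mathcal X\to(0,1)$, write $q(y\mid x)=q(x)^y(1-q(x))^{1-y}$. The reduction in log loss from replacing $q$ by $q'$ is

$$I(q',q)=\mathbb E\log\frac{q'(Y\mid X)}{q(Y\mid X)},$$

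where $(X,Y)$ is a new observation.

Given $q$ and a bounded statistic $F$, we define an **update** from $M=mn$ observations, numbered $1,\dots,M$ in any fixed order. Form the joint law of outcomes

$$Q(y\mid x)\ \propto\ e^{\bar F(x,y)}\prod_{j=1}^Mq(y_j\mid x_j).$$

Let $q^{(j)}(x')$ be the probability under $Q$ that $y_j=1$ given the observed $Y_1,\dots,Y_{j-1}$, using the observed covariates with $X_j$ replaced by $x'$. The updated model is $q^+=M^{-1}\sum_jq^{(j)}$. Averaging sequential predictions in this way is a standard device [19].

**Lemma 1.** *Suppose $\log\mathbb E_C\,e^{F(x,C)}\le\Gamma$ for every $x\in\mathcal X^n$, where $mC_i\sim\mathrm{Binomial}(m,q(x_i))$ independently. Then, under every distribution,*

$$\mathbb E\,I(q^+,q)\ge\frac{\mathbb EF-\Gamma}{mn}.$$

The excess log loss of $\hat p$ is $\mathbb E\,\mathrm{kl}(p_0(X)\|\hat p(X))$. A single update recovers nearly all of the excess that an audit can certify.

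**Theorem 2.** *Let $L$ be an audit for $D(x,c)=\mathrm{kl}(c\|\hat p(x))$, and let $N=mn$. Under every distribution, the update of $\hat p$ with $F=NL$ satisfies*

$$\mathbb E\,I(\hat p^+,\hat p)\ \ge\ \mathbb EL-\frac nN\log\Big(1+\frac Nn\Big). \tag{5}$$

*The update with $F=NL/2$ satisfies $\mathbb E\,I(\hat p^+,\hat p)\ge\frac12\mathbb EL-\frac nN\log3$.*

The error in (5) involves neither the dimension of $X$ nor the complexity of $p_0$. It has the same order as the average regret of sequential prediction in a model with $n$ parameters.

### 2.3 Subgroup identification

A signed subgroup $G=(G_+,G_-)$ is a pair of disjoint sets, on which we suspect under- and over-estimation respectively. For a tolerance $\delta'$, define

$$s_G(x,y)=\mathbb 1\{x\in G_+\}\frac{y-\hat p(x)-\delta'}{1-\hat p(x)-\delta'}+\mathbb 1\{x\in G_-\}\frac{\hat p(x)-\delta'-y}{\hat p(x)-\delta'},$$

where each denominator must be positive on the corresponding set. This is the two-sided score of [8], with the detector scaled so that $s_G\le1$. Its conditional mean is nonpositive outside $A_{\delta'}$, so

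$$S_{\delta'}(G):=\mathbb E\,s_G(X,Y)\ \le\ \Pr\{X\in(G_+\cup G_-)\cap A_{\delta'}\}. \tag{6}$$

A large score therefore certifies both how many individuals are affected and where they are.

Fix $0<\eta\le\delta<1$ and put $\delta'=\delta-\eta$. Let $l=\max(\hat p-\delta,0)$ and $u=\min(\hat p+\delta,1)$. Each model $q$ proposes the subgroup

$$G_+=\{u<1,\ q>u-\eta/2\},\qquad G_-=\{l>0,\ q<l+\eta/2\}. \tag{7}$$

Given an audit $L$ for $D_\delta$ and an accuracy $\zeta\in(0,1)$, set

$$m=\lceil4\eta^{-2}\log(8/\zeta)\rceil,\qquad \gamma=m\eta^2/4,\qquad T=\lceil12/(\eta^2\zeta)\rceil.$$

Start from $q_0\equiv1/2$. For $t=0,\dots,T-1$, let $G_t$ be the subgroup proposed by $q_t$. Obtain $q_{t+1}$ by updating $q_t$ on $mn$ fresh observations with

$$F_t(x,y)=\gamma\Big\{nL(x,y)-\sum_{i=1}^ns_{G_t}(x_i,y_i)\Big\}. \tag{8}$$

Each round thus learns from the evidence that the current subgroup fails to explain. Run this procedure $\lceil\log_2(1/\beta)\rceil$ times independently, for a chosen $\beta\in(0,1/2]$, and collect all proposed subgroups in a suite $\Lambda$.

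As in [8], we then maximize the empirical score over the suite on $n_2$ held-out observations. Let $\hat G$ be a maximizer and define

$$\hat L=\frac1{n_2}\sum_{i\text{ held out}}s_{\hat G}(X_i,Y_i)-\sqrt{\frac{\log(|\Lambda|/\alpha)}{2\eta^2n_2}}.$$

**Theorem 3.** *Let $L$ be any audit for $D_\delta$. The suite is trained on*

$$n_1=O\Big(\frac{n\,\log(8/\zeta)\log(1/\beta)}{\eta^4\,\zeta}\Big)$$

*observations, and the following hold under every distribution.*

*(a) With probability at least $1-\beta$, some $G\in\Lambda$ has $S_{\delta-\eta}(G)\ge\mathbb EL-\zeta$.*

*(b) With probability at least $1-\alpha$, $\hat L\le S_{\delta-\eta}(\hat G)\le\Pr(X\in A_{\delta-\eta})$.*

*(c) If $n_2\ge2\log\{|\Lambda|/(\alpha\beta)\}/(\eta\zeta)^2$, then $\hat L\ge\mathbb EL-2\zeta$ with probability at least $1-2\beta$.*

Suppose, for example, that a test has fixed-design level $0.05$ at $(\delta,\epsilon)$ and power $0.9$. Then (3) gives $\mathbb EL>0.89\,\epsilon_n$. Take $\zeta=\epsilon_n/10$ and hold $\eta,\alpha,\beta$ fixed. Since $1/\epsilon_n\le n$, the procedure needs only

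$$n_1+n_2=O\Big(\frac n{\epsilon_n}\log\frac2{\epsilon_n}\Big) \tag{9}$$

observations to exhibit a subgroup that certifies a prevalence above $\epsilon_n/2$. For fixed $\epsilon>0$, this is $O(n)$. The certified prevalence approaches $\epsilon_n$ as the power tends to one and $\zeta/\epsilon_n$ tends to zero.

Appendix A removes the slack $\eta$, at a slower rate, and treats general decision problems.

## 3 Lower bounds

We first show that Theorem 2 has the right dependence on $N/n$.

**Theorem 4.** *Let $\hat p\equiv1/2$, $n\ge2$ and $N=mn$. There are an audit $L$ for $\mathrm{kl}(c\|1/2)$ and a finite family of distributions on which $\mathbb EL\ge n/(384N)$, with the following property. Every model $q$ learned from $N$ observations has $\mathbb E\,I(q,\hat p)\le\mathbb EL/4$ at some member of the family.*

Thus (5) is optimal up to its logarithm. Recovering a third of a certified excess $g\le1/384$ takes $\Theta(n/g)$ observations in the worst case.

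The next result shows that the exponent of $\epsilon_n$ in (9) cannot be lowered for all $\eta$, and that both conditions behind the linear bound are needed.

**Theorem 5.** *Let $\hat p\equiv1/2$, $\delta\in(0,1/2)$, and let $k\ge2$ be an integer. There are $\eta,c_0>0$ such that the following hold for all sufficiently large $n$ and all $\epsilon\in[0,c_0]$.*

*(a) Some test of fixed-design level $0.05$ at $(\delta,\epsilon)$ has power at least $0.9$ on a finite family of distributions. Yet every subgroup $\hat G$ learned from $N\le c_0\,n\,\epsilon_n^{-1+1/k}$ observations has*

$$\Pr\{S_{\delta-\eta}(\hat G)\ge\epsilon_n/2\}\le0.1$$

*at some member of the family.*

*(b) Take $\epsilon=0$. The two-sided sample-splitting test of [8], at tolerance $\delta$ and level $\alpha$ with at most $c_0n^{2-2/k}$ observations, has power at most $\alpha+0.01$ at some member of that family. This holds for every split and every suite of residual models.*

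*(c) Suppose the test in (a) need only have level $0.05$ for $\Pr(X\in A_\delta)\le\epsilon$ under IID sampling from one known covariate distribution. Then (a) holds with the bound $N\le c_0\,n^2\epsilon_n^{1/k}$ instead.*

The tests in this theorem pair patients from the same stratum and count agreements between their outcomes. Too much agreement proves that the risks are far from $1/2$ without revealing the direction in any stratum. This evidence rests on the few patients who have a partner. When $\epsilon>0$, a fixed-design test must allow that those patients are the exceptions.

## 4 Discussion

Whether testing is much more feasible than identification depends on the prevalence tolerance. At $\epsilon=0$, testing can be almost quadratically cheaper, but the sample-splitting test of [8] does not realize that saving. Once a fixed positive fraction of exceptions is allowed, every fixed-design test can be matched, up to a small loss in the tolerances, by a procedure that learns a subgroup and scores it on held-out data, using a constant multiple of the sample size.

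These conclusions concern sample size. The learners are explicit, but evaluating them directly takes exponential time, and the constants in Theorem 3 are large when $\eta$ is small. It remains open whether an efficiently computable audit always yields an efficient learner with linear overhead. The best exponent of $\epsilon$ for a given $\eta$ is also open.

## References

[1] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[2] Y. Benjamini and R. Heller. Screening for partial conjunction hypotheses. *Biometrics*, 2008.

[3] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[4] Y. Chen and J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470, 2026.

[5] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.

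[6] C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Outcome indistinguishability. *STOC*, 2021.

[7] C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.

[8] J. Feng, A. Gossmann, R. Pirracchio, N. Petrick, G. Pennello and B. Sahiner. Is this model reliable for everyone? Testing for strong calibration. arXiv:2307.15247, 2023.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[10] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[11] U. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, 1963.

[13] J. Janková, R. Shah, P. Bühlmann and R. Samworth. Goodness-of-fit testing in high dimensional generalized linear models. *J. R. Stat. Soc. B*, 2020.

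[14] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[15] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[16] P. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.

[17] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[18] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[19] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[20] J. Zhang, J. Ding and Y. Yang. Is a classification procedure good enough? A goodness-of-fit assessment tool for classification learning. *J. Am. Stat. Assoc.*, 2021.

## Appendix A. Extension: general decision problems

Let $a$ range over a finite set of actions. Suppose each action has a bounded payoff $s_a(x,y)$, extended affinely in $y$, with $|s_a(x,1)-s_a(x,0)|\le1$.

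**Theorem 6.** *Let $L$ be an audit for $D(x,c)=\max_as_a(x,c)$. From $N=m^2n$ observations one can learn a rule $\hat a$ such that, under every distribution,*

$$\mathbb E\,s_{\hat a(X)}(X,Y)\ \ge\ \mathbb EL-2\sqrt{\log2}\,\Big(\frac nN\Big)^{1/4}.$$

*The expectation includes the training data and a new observation $(X,Y)$.*

After rescaling, this covers mean absolute miscalibration and the gain in accuracy or net benefit over an existing decision rule.

It also covers prevalence with no slack in $\delta$. Suppose $\kappa\le l\le u\le1-\kappa$. Take the actions to be membership in $G_+$, in $G_-$ or in neither, with payoffs $\kappa s_G$ at tolerance $\delta$. If $L$ is an audit for $D_\delta$, then (11) below shows that $\kappa L$ is an audit for the resulting $D$. Hence

$$\mathbb E\,S_\delta(\hat G)\ge\mathbb EL-\frac{2\sqrt{\log2}}\kappa\Big(\frac nN\Big)^{1/4}.$$

## Appendix B. Proofs

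### Proof of Theorem 1

We replace one row at a time, using an iteration of Hölder's inequality in the spirit of [9]. For $k=0,\dots,n$, define

$$\Phi_k=\mathbb E_{J_1,\dots,J_k}\log\mathbb E\exp\Big\{\mathbb E_{J_{k+1},\dots,J_n}F\big(x_J;\,C_1,\dots,C_k,Y_{k+1,J_{k+1}},\dots,Y_{n,J_n}\big)\Big\}.$$

The middle expectation is over $C_1,\dots,C_k$ and the outcomes in rows $k+1,\dots,n$, all independent. The two sides of (4) are $\Phi_0$ and $\Phi_n$, so it suffices to show $\Phi_{k-1}\le\Phi_k$.

Fix $J_1,\dots,J_{k-1}$. Let $\omega$ collect $C_1,\dots,C_{k-1}$ and the outcomes in rows after $k$. Its law does not depend on $J_k$. Let $H_a(\omega,c)$ be the exponent in $\Phi_k$ when $J_k=a$ and $C_k=c$. The exponent in $\Phi_{k-1}$ is then $m^{-1}\sum_aH_a(\omega,Y_{ka})$. By independence within row $k$ and Hölder's inequality,

$$\mathbb E\exp\Big\{\frac1m\sum_{a=1}^mH_a(\omega,Y_{ka})\Big\}=\mathbb E_\omega\prod_{a=1}^m\mathbb E_{Y_{ka}}e^{H_a(\omega,Y_{ka})/m}\le\prod_{a=1}^m\Big\{\mathbb E_\omega\Big(\mathbb E_{Y_{ka}}e^{H_a(\omega,Y_{ka})/m}\Big)^m\Big\}^{1/m}.$$

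Given $J_k=a$, the variable $C_k$ is the mean of $m$ independent copies of $Y_{ka}$. Since $H_a(\omega,\cdot)$ is affine,

$$\Big(\mathbb E_{Y_{ka}}e^{H_a(\omega,Y_{ka})/m}\Big)^m=\mathbb E_{C_k}e^{H_a(\omega,C_k)}.$$

Taking logarithms and averaging over $J_1,\dots,J_{k-1}$ gives $\Phi_{k-1}\le\Phi_k$. ∎

### Proof of Lemma 1

Let $Z(x)$ be the normalizing constant of $Q$. By Theorem 1, $\log Z(x)\le\Gamma$ for every array $x$. Because $F$ is bounded, all log ratios below are bounded.

The function $q^{(j)}$ does not depend on $(X_j,Y_j)$, so that pair can serve as the new observation in $I(q^{(j)},q)$. The chain rule gives

$$\sum_{j=1}^M\mathbb E\,I(q^{(j)},q)=\mathbb E\log\frac{Q(Y\mid X)}{\prod_jq(Y_j\mid X_j)}=\mathbb E\bar F-\mathbb E\log Z\ge\mathbb EF-\Gamma.$$

Here $\mathbb E\bar F=\mathbb EF$ because every selection $J$ yields $n$ IID observations. The result follows from concavity of $I(\cdot,q)$. ∎

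### Proof of Theorem 2

For $mC\sim\mathrm{Binomial}(m,q)$, put $W=m\,\mathrm{kl}(C\|q)$. Then

$$\mathbb Ee^W=\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}\le m+1, \tag{10}$$

since each term is a probability. The Chernoff bound $\Pr(W>w)\le2e^{-w}$ also gives

$$\mathbb Ee^{W/2}\le1+\int_0^\infty e^{-w/2}\,dw=3.$$

By (2), $NL(x,C)\le\sum_im\,\mathrm{kl}(C_i\|\hat p(x_i))$. Hence Lemma 1 applies to $F=NL$ with $\Gamma=n\log(m+1)$, and to $F=NL/2$ with $\Gamma=n\log3$. ∎

### Proof of Theorem 3

*Convexifying the audit.* Define

$$V(x,c)=\frac{(c-u(x))_+}{1-u(x)}+\frac{(l(x)-c)_+}{l(x)}\in[0,1],$$

with $0/0=0$. We round the event rates at random, as in distribution-free impossibility arguments [1]. Independently for each $i$:

- If $c_i>u(x_i)$, let $c_i'=1$ with probability $V(x_i,c_i)$, and $c_i'=u(x_i)$ otherwise.
- If $c_i<l(x_i)$, let $c_i'=0$ with probability $V(x_i,c_i)$, and $c_i'=l(x_i)$ otherwise.
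- In the remaining case, let $c_i'=c_i$.

Then $\mathbb Ec_i'=c_i$. Since $L(x,\cdot)$ is affine in each coordinate, (2) gives

$$L(x,c)=\mathbb E\,L(x,c')\le\frac1n\sum_{i=1}^nV(x_i,c_i). \tag{11}$$

*Comparing with the proposed subgroup.* Let $G$ be proposed by $q$ as in (7). Fix $x$, and write

$$B(c)=V(x,c)-s_G(x,c),\qquad \Delta=|c-q(x)|/\eta.$$

We claim that

$$B(c)\le4\Delta^2\,\mathbb 1\{\Delta>1/2\}. \tag{12}$$

If $x\notin G_+\cup G_-$, then $s_G=0$. When $\Delta\le1/2$ we have $c\in[l,u]$ and $B=0$. Otherwise $B\le1\le4\Delta^2$.

If $x\in G_+$, then $s_G(x,c)=(c-u+\eta)/(1-u+\eta)$. When $\Delta\le1/2$, we have $c>u-\eta\ge l$, so $s_G\ge0$. Then either $V=0$, or $c>u$ and

$$1-s_G=\frac{1-c}{1-u+\eta}\le\frac{1-c}{1-u}=1-V.$$

In both cases $B\le0$. When $\Delta>1/2$, the inequality $u-\eta<q(x)-\eta/2$ gives

$$-s_G\le(u-\eta-c)_+/\eta\le\Delta-1/2.$$

Hence $B\le\Delta+1/2\le4\Delta^2$. The case $x\in G_-$ is symmetric, which proves (12).

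*The gain in one round.* Let $mC\sim\mathrm{Binomial}(m,q(x))$ and $W=m(C-q(x))^2$. By (12), $\gamma B(C)\le W\,\mathbb 1\{W>\gamma\}$. Hoeffding's inequality gives $\Pr(W>w)\le2e^{-2w}$, so

$$\mathbb Ee^{\gamma B(C)}\le1+e^\gamma\Pr(W>\gamma)+\int_\gamma^\infty e^w\Pr(W>w)\,dw\le1+4e^{-\gamma}.$$

Together with (11), this shows that the statistic (8) satisfies the hypothesis of Lemma 1 with $\Gamma=4ne^{-\gamma}$. Since $\gamma\ge\log(8/\zeta)>1$, we have $4e^{-\gamma}/\gamma\le\zeta/2$. Conditional on the earlier rounds,

$$\mathbb E\,I(q_{t+1},q_t)\ge\frac{\eta^2}4\Big\{\mathbb EL-S_{\delta-\eta}(G_t)-\frac\zeta2\Big\}. \tag{13}$$

*Part (a).* Let $\tau$ be the first $t<T$ with $S_{\delta-\eta}(G_t)\ge\mathbb EL-\zeta$, and let $\tau=T$ if there is none. The event $\{t<\tau\}$ is determined before the data of round $t$ are drawn. On this event the right side of (13) is at least $\eta^2\zeta/8$. The gains telescope, and $I(q,q_0)\le\log2$ for every $q$. Therefore

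$$\log2\ge\mathbb E\,I(q_\tau,q_0)\ge\frac{\eta^2\zeta}8\,\mathbb E\tau.$$

It follows that $\Pr(\tau=T)\le(8\log2)/12<1/2$. All the independent runs fail with probability at most $\beta$. Together they use $n_1=\lceil\log_2(1/\beta)\rceil Tmn$ observations.

*Parts (b) and (c).* By (7), the denominators in $s_G$ exceed $\eta$, so every score in the suite lies in $[1-1/\eta,1]$. Condition on the training data. Hoeffding's inequality, a union bound over $\Lambda$ and (6) give (b).

For (c), take the subgroup supplied by (a). Its empirical score falls more than $\zeta/2$ below its mean with probability at most $e^{-n_2\eta^2\zeta^2/2}\le\beta$. The penalty subtracted in $\hat L$ is at most $\zeta/2$. ∎

### Proof of Theorem 4

Both lower bounds use the stratified model

$$X\sim\mathrm{Uniform}\{1,\dots,d\},\qquad p_0(x)=\frac{1+a\theta_x}2,\qquad\theta\in\{-1,1\}^d. \tag{14}$$

We place the uniform prior on $\theta$. An upper bound that holds on average over this prior holds for at least one $\theta$. Write $\sigma_i=2Y_i-1$, and recall that

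$$f^2/2\le\mathrm{kl}\big(\tfrac{1+f}2\,\big\|\,\tfrac12\big)\le f^2\qquad\text{for }|f|\le1. \tag{15}$$

Take $d=\lfloor n/2\rfloor\ge n/3$ and $a^2=1/(96m)$. Using only the covariates, form a maximal collection of disjoint pairs of observations from the same stratum. There are at least $(n-d)/2\ge n/4$ pairs. Let $L=n^{-1}\sum_{\text{pairs}}\sigma_i\sigma_j$. With $f_i=2c_i-1$,

$$L(x,c)=\frac1n\sum_{\text{pairs}}f_if_j\le\frac1{2n}\sum_if_i^2.$$

So $L$ is an audit by (15). Under (14), $\mathbb EL\ge a^2/4=1/(384m)$.

Let $\bar\theta_x$ be the posterior mean of $\theta_x$ after $N$ observations. By (15), the mutual information between $\theta_x$ and the data is at least $\mathbb E\bar\theta_x^2/2$. It is at most $Na^2/d$, because each observation in stratum $x$ contributes at most $a^2$. Hence $\mathbb E\bar\theta_x^2\le6ma^2$.

The posterior mean of $p_0$ maximizes the posterior expected log score, so every learned $q$ satisfies

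$$\mathbb E\,I(q,\hat p)\le a^2\,\mathbb E\bar\theta_1^2\le6ma^4=a^2/16\le\mathbb EL/4.\qquad∎$$

### Proof of Theorem 5

Choose $a\in(2\delta,1)$ and $\eta>0$ such that

$$a\tanh\{(k-1)\operatorname{artanh}a\}\le2\delta-4\eta.$$

This is possible because the left side is continuous and is below $2\delta$ at $a=2\delta$. Put

$$g=a^2-4\delta^2,\qquad c_1=g^2/2200,\qquad c_0=c_1/20.$$

We use model (14) with the uniform prior.

*A bound for all learners.* Given the data, the $\theta_x$ are independent, and

$$\bar\theta_x=\tanh\Big(\operatorname{artanh}(a)\sum_{i:X_i=x}\sigma_i\Big).$$

Call a stratum crowded if it contains at least $k$ of the $N$ observations. Each stratum is crowded with probability at most $(N/d)^k$. In every other stratum, the posterior mean of $p_0$ is within $\delta-2\eta$ of $1/2$.

Suppose $N\le d(\epsilon_n/100)^{1/k}$. Crowded strata contribute at most their total mass to $S_{\delta-\eta}(\hat G)$. By Markov's inequality, that mass reaches $\epsilon_n/4$ with probability at most $0.04$.

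Let $w$ be the mass of the uncrowded strata in $\hat G$, and let $\kappa=1/2-\delta+\eta$. Their contribution has posterior mean at most $-\eta w/\kappa$ and posterior variance at most $w/(4\kappa^2d)$. By Chebyshev's inequality, it reaches $\epsilon_n/4$ with posterior probability at most

$$\frac{w/(4\kappa^2d)}{(\epsilon_n/4+\eta w/\kappa)^2}\le\frac1{4\kappa\eta d\epsilon_n}.$$

Thus

$$\Pr\{S_{\delta-\eta}(\hat G)\ge\epsilon_n/2\}\le0.04+\frac1{4\kappa\eta d\epsilon_n}\qquad\text{if }N\le d(\epsilon_n/100)^{1/k}. \tag{16}$$

*Part (a).* Take $d=\lfloor c_1n/\epsilon_n\rfloor$, which is at least $n$ for large $n$. Pair the first two audited observations in each stratum that has at least two, and let $K$ be the number of pairs. Reject when

$$\sum_{\text{pairs}}\sigma_i\sigma_j>4\delta^2K+\epsilon n+\sqrt{6K}. \tag{17}$$

Under the null in (1), the summands are independent and their total mean is at most $4\delta^2K+\epsilon n$. By Hoeffding's inequality, the level is at most $e^{-3}<0.05$.

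Under (14), the total mean is $a^2K$. If $K\ge K_0:=100n\epsilon_n/g^2$, then $gK>\epsilon n+2\sqrt{6K}$, and the conditional power is at least $1-e^{-3}$. Moreover,

$$\mathbb EK\ge d\binom n2d^{-2}(1-1/d)^{n-2}\ge\frac{n^2}{11d}\ge2K_0\ge200.$$

Multinomial counts are negatively associated [5], so $\operatorname{Var}K\le\mathbb EK$. Hence $\Pr(K<K_0)\le0.02$, and the power exceeds $0.9$ for every $\theta$.

The bound on $N$ in (a) implies the condition in (16), and $d\epsilon_n\ge c_1n/2$. This proves (a) for large $n$.

*Part (b).* Here $d=\lfloor c_1n^2\rfloor$. If $N\le c_0n^{2-2/k}$, some stratum is crowded with probability at most $d(N/d)^k\le0.01$.

Generate the prior mixture as follows. Draw all covariates, and then set $Y_i=\mathbb 1\{U_i\le b_i\}$. Here the $U_i$ are independent uniforms and $b_i$ is the posterior mean of $p_0(X_i)$ given the earlier observations. If no stratum is crowded, every $b_i$ lies in $[1/2-\delta,1/2+\delta]$.

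The test of [8] maximizes

$$\sum_{i\text{ held out}}\{Y_i-\tfrac12-\delta\operatorname{sign}h(X_i)\}\,h(X_i)$$

over detectors $h$ fitted on the training data, which we order first. Its critical value is the conditional $1-\alpha$ quantile of the same maximum with $Y_i$ replaced by $\mathbb 1\{U_i\le\frac12+\delta\operatorname{sign}h(X_i)\}$.

When no stratum is crowded, this replacement can only increase each summand. The held-out $U_i$ are independent of the covariates and the training data, so the modified maximum exceeds the critical value with probability at most $\alpha$. The average power is therefore at most $\alpha+0.01$.

*Part (c).* Take $d=\lfloor c_1n^2\rfloor$, and replace $\epsilon n$ in (17) by $gK/2$. Given the pattern of ties among the covariates, the strata of the $K$ pairs form a uniform sample without replacement.

By Maclaurin's inequality, the moment generating function of $\sum\sigma_i\sigma_j$ is then at most its value under sampling with replacement. In that case the summands are IID with values $\pm1$. Under the null their mean is

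$$\mathbb E(2p_0(X)-1)^2\le4\delta^2+\epsilon\le4\delta^2+g/2.$$

Hoeffding's bound again gives level at most $e^{-3}$. The power calculation in (a) applies with $K_0=100/g^2$. Finally, $N\le c_0n^2\epsilon_n^{1/k}$ implies the condition in (16), and $d\epsilon_n\ge c_1n/2$. ∎

### Proof of Theorem 6

Run $m$ rounds of the procedure in Section 2.3, with $\gamma=2\sqrt{m\log2}$. In round $t$, let $a_t(x)$ maximize $s_a(x,q_t(x))$, and use $s_{a_t(x)}(x,y)$ in place of $s_{G_t}(x,y)$ in (8).

The payoffs are $1$-Lipschitz in their second argument, so

$$D(x,c)-s_{a_t(x)}(x,c)\le2|c-q_t(x)|.$$

Hoeffding's lemma gives $\mathbb Ee^{2\gamma|C-q_t(x)|}\le2e^{\gamma^2/(2m)}=8$. Thus Lemma 1 applies with $\Gamma=3n\log2$.

Let $S_t$ be the population payoff of $a_t$. Summing the gains over the $m$ rounds,

$$\log2\ \ge\ \mathbb E\,I(q_m,q_0)\ \ge\ \frac1m\sum_{t=0}^{m-1}\big\{\gamma(\mathbb EL-\mathbb ES_t)-3\log2\big\}.$$

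Output $\hat a=a_t$ for a uniformly random $t$. Its expected payoff is at least

$$\mathbb EL-\frac{4\log2}\gamma=\mathbb EL-2\sqrt{\frac{\log2}m}.\qquad∎$$
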